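# Identifying Generic Oscillatory Single-Input Linear Systems, up to Similarity, Scaling and Time Reversal, from the Graphs of Reachable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reachable sets of a discrete-time linear system with one bounded input are polytopes. This paper asks what their abstract vertex-edge graphs, with no coordinates and no labels, reveal about the dynamics. We answer the question for almost every system of dimension at least three. If the system matrix has a nonreal eigenvalue, the graphs at any infinite set of times determine it up to similarity, a scalar factor and inversion. A single graph at a sufficiently late time determines it, in the same sense, to any prescribed accuracy. No genericity is required of the competing model. If all eigenvalues are real, then generically an entire neighborhood of systems has the same graphs at all times. In the oscillatory case, the proof first recovers the time order of a long run of edge directions, and then reads the spectrum from the phases of certain sign sequences.

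## I. Introduction

A reachable polytope carries metric information, such as the positions of its vertices, and combinatorial information, such as which vertices are adjacent. The latter survives an unknown change of coordinates, even one that differs between observations, and does not depend on the input bounds. Our purpose is to decide whether it suffices to identify the system. Counting faces cannot help, since all generic single-input systems of a given dimension have the same face numbers at every time. Nevertheless, in dimension at least three, one oscillatory mode generically makes the graphs record the whole spectrum, up to scaling and inversion.

Identification from reachable sets goes back to Hájek [2] and to Hautus and Olsder [3], who proved uniqueness theorems for continuous-time systems whose reachable sets coincide. The closest work is that of Shafa, Dong and Ornik [1]. They recover a generic discrete-time single-input system, with a known asymmetric input interval, from Minkowski differences of consecutive reachable sets. All these results use the sets themselves, in common coordinates. Our data are much weaker, so some ambiguity is unavoidable.

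We rely on a theorem of Björner, Edelman and Ziegler [4], by which the graph of a zonotope determines the signs of the determinants of its generators, up to relabeling and reorientation. Such signs are known to determine geometry in some other settings: certain limits of planar point sets [6], and configurations to which auxiliary points may be added [7]. Here no points may be added, and the natural limit object depends on neither the sizes nor the frequencies of the modes. We do borrow from limit theory [6] the idea of comparing points through their signs against random tuples. We also use the classical link between positive minors and sign changes (see [8]), and the standard analysis of signs of recurrences through dominant roots (see [9]).

Section II states the problem and Section III the main results. Section IV recovers the time order, and Section V recovers the dynamics. Section VI works through a third-order example.

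### A. Notation

We write $[N]=\{0,\dots,N-1\}$ and $I_\eta=\mathbb Z\cap[\eta N,(1-\eta)N]$ for $0<\eta<1/2$. Maps act on tuples entrywise. For a function $\varepsilon$ with values $\pm1$, however, $\varepsilon(K)$ is the product of its values on the entries of $K$. The characteristic polynomial of $A$ is $p_A$, and polynomials are compared coefficientwise. A *solution* of $\sum a_ix^i$ is a real sequence $f$ with $\sum a_if(j+i)=0$ for all $j$.

## II. Problem Statement

Consider
$$x[k+1]=Ax[k]+bu[k],\qquad x[0]=0,\tag{1}$$
with $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and inputs in a compact interval $\mathcal U$ of positive length. With $v_k=A^kb$, the reachable set at time $N$ is the zonotope
$$\mathcal R(N)=v_0\,\mathcal U\oplus\dots\oplus v_{N-1}\,\mathcal U.$$

**Definition 1.** The *reachability graph* $\Gamma_N(A,b)$ is the abstract graph formed by the vertices and edges of $\mathcal R(N)$.

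For $n=2$ this graph is generically a cycle of length $2N$, so we assume $n\ge3$ throughout.

**Definition 2.** Two pairs with invertible system matrices are *equivalent* if $A'=cTA^{\pm1}T^{-1}$ and $b'=Tb$ for some real $c\ne0$ and $T\in GL(n)$.

Equivalent pairs have isomorphic graphs. Indeed, $c$ only rescales the generators, and the generators of $(A^{-1},b)$ are the images under $A^{1-N}$ of those of $(A,b)$, in reverse order.

**Problem 1.** Determine when the graphs $\Gamma_N(A,b)$ identify $(A,b)$ up to equivalence.

**Problem 2.** Determine whether one graph identifies the system approximately.

Define
$$\chi(k_1,\dots,k_n)=\operatorname{sgn}\det(v_{k_1},\dots,v_{k_n}),$$
and define $v'_k,\chi'$ likewise for a second pair $(A',b')$ of dimension $n$. If $A$ is invertible, then $\chi$ is defined on $\mathbb Z^n$ and
$$\chi(K+1)=\operatorname{sgn}(\det A)\,\chi(K).\tag{2}$$
We use the following known result; see [4] and [5, Section 3.5 and Theorem 4.2.14].

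**Theorem 1.** *Let $N>n$, and let every $n$ of $v_0,\dots,v_{N-1}$ be independent. Then $\Gamma_N(A,b)\cong\Gamma_N(A',b')$ if and only if there are a permutation $\kappa$ of $[N]$ and signs $\varepsilon_*,\varepsilon(k)$ such that*
$$\chi'(\kappa K)=\varepsilon_*\,\varepsilon(K)\,\chi(K)\qquad(K\in[N]^n).\tag{3}$$

In particular, (3) forces $(A',b')$ to be controllable and $A'$ to be invertible. We also use the fact that two spanning vector configurations with the same determinant signs admit the same sign vectors of linear functionals, zeros included [5, Chapter 3].

## III. Uniqueness of the System Model

Some assumption is needed even for oscillatory systems. Let $v_k=(\cos k\theta,\sin k\theta,1)^T$ with $\theta/\pi$ irrational. After the generators are sorted by angle, all their ordered determinants are positive. Thus all these systems have the same graphs, whatever $\theta$ is.

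**Definition 3.** An invertible matrix is *nonresonant* if the following hold.

- **(N1)** Its eigenvalues are simple, and two have equal modulus only if they are conjugate.
- **(N2)** The number $\pi$ and the arguments $\theta\in(0,\pi)$, one for each nonreal conjugate pair, are linearly independent over $\mathbb Q$. Each argument satisfies $\log|\sin d\theta|=o(d)$ as the integer $d\to\infty$.
- **(N3)** For any distinct eigenvalues $\mu_1,\dots,\mu_s$ and distinct integers $k_1,\dots,k_s$, we have $\det(\mu_p^{k_q})\ne0$.

These conditions are preserved by equivalence.

**Lemma 1.** *Lebesgue almost every matrix is nonresonant.*

*Proof.* A nonzero rational polynomial in the coefficients of $p_A$ is a nonzero polynomial in $A$. Hence the eigenvalues are algebraically independent over $\mathbb Q$ for almost every $A$. This gives (N1) and (N3). It also excludes every nontrivial relation $\prod(z/\bar z)^{m_z}=1$, which gives the independence in (N2).

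By Borel–Cantelli, almost every $\theta$ satisfies $|\sin d\theta|\ge d^{-2}$ for all large $d$. The argument of a simple nonreal eigenvalue is locally a nonconstant analytic function of $A$, so the exceptional arguments have a null preimage. ∎

The next two theorems settle both problems for almost every system.

**Theorem 2.** *Let $n\geq3$, let $(A,b)$ be controllable, and let $A$ be nonresonant with at least one nonreal eigenvalue.*

1. *For every $\delta>0$ there is $N_0=N_0(A,\delta)$ with the following property. If $N\ge N_0$ and $(A',b')$ is any pair of dimension $n$ with $\Gamma_N(A',b')\cong\Gamma_N(A,b)$, then for some real $c\neq0$ the characteristic polynomial of $cA'$ or $cA'^{-1}$ is within $\delta$ of $p_A$.*
2. *A pair $(A',b')$ of dimension $n$ has $\Gamma_N(A',b')\cong\Gamma_N(A,b)$ for infinitely many $N$ if and only if it is equivalent to $(A,b)$.*

Finitely many graphs cannot give exact identification, because finitely many nonzero determinants keep their signs under small perturbations.

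**Theorem 3.** *Let $(A,b)$ be controllable, and let $A$ be nonresonant with real spectrum. Then all pairs in some neighborhood of $(A,b)$ have the same graphs as $(A,b)$, for all $N$ simultaneously.*

The characteristic polynomials of an equivalence class lie on finitely many curves, so this neighborhood meets infinitely many classes. A matrix with independent standard Gaussian entries has real spectrum with probability $2^{-n(n-1)/4}$ [10]. For such a matrix and a fixed $b\neq0$, the graphs therefore identify the system up to equivalence with probability exactly $1-2^{-n(n-1)/4}$.

Both proofs use one identity. Number the eigenvalues $\lambda_p$ so that their moduli satisfy $\rho_1\le\dots\le\rho_n$. For $k_1<\dots<k_n$ and a permutation $\tau$, summation by parts gives
$$w_\tau:=\prod_p\rho_p^{k_{\tau(p)}-k_p}=\prod_{m<n}\Big(\frac{\rho_m}{\rho_{m+1}}\Big)^{S_m},\qquad S_m=\sum_{p\le m}(k_{\tau(p)}-k_p).\tag{4}$$
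Here $S_m=0$ if $\tau$ preserves $\{1,\dots,m\}$. Otherwise $S_m$ is at least the *gap* $k_{m+1}-k_m$.

*Proof of Theorem 3.* For each nearby pair, use coordinates in which its generators are $(\lambda_1^k,\dots,\lambda_n^k)^T$. Suppose that pairs converging to $(A,b)$ disagree with it in the determinant signs of some increasing tuples. Pass to a subsequence on which each gap is constant or tends to infinity. The divergent gaps split the positions into clusters. The normalized determinant
$$\frac{\det(\lambda_p^{k_q})}{\prod_p\lambda_p^{k_p}}=\sum_\tau\operatorname{sgn}(\tau)\prod_p\lambda_p^{k_{\tau(p)}-k_p}$$
depends only on the gaps and the eigenvalues. By (4), only permutations preserving every cluster survive in the limit.

The limit is therefore the same for $A$ and for its perturbations. It is a product of normalized determinants, one per cluster, and is nonzero by (N3). The normalizing factors also have equal signs, a contradiction. Theorem 1 completes the proof for $N>n$, and for $N\le n$ the graphs are those of cubes. ∎

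Theorem 2 is proved in the next two sections, where its hypotheses remain in force.

## IV. Solving for the Time Order

The main obstacle is the unknown permutation $\kappa$ in (3). It carries the competitor's time shift to a partially defined symmetry of $\chi$. We therefore study such symmetries, which requires no information about the competitor.

### A. Determinant Signs at Large Times

Call $m$ a *cut* if $\rho_m<\rho_{m+1}$. The cuts divide $\{1,\dots,n\}$ into real *blocks* $\{p\}$ and complex blocks $B=\{p,p+1\}$, the latter with arguments $\theta_B\in(0,\pi)$. By controllability, we may choose coordinates in which the corresponding components of $v_k$ are $\lambda_p^k$ and $\rho_p^k(\cos k\theta_B,\sin k\theta_B)$. Let
$$X=[0,1]\times\prod_{B\text{ complex}}(\mathbb R/2\pi\mathbb Z)\times\mathbb Z/2,\qquad \xi(k)=\big(k/N,\ (k\theta_B)_B,\ k\bmod2\big).$$
We call the coordinates the *time* $t$, the *phases* $\phi_B$, and the *parity* $e$. By (N2) and Weyl's theorem, $\xi([N])$ equidistributes in $X$. Set
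$$M(x_1,\dots,x_n)=\prod_{\{p\}\text{ real}}(\operatorname{sgn}\lambda_p)^{e(x_p)}\prod_{B=\{p,p+1\}}\sin\big(\phi_B(x_{p+1})-\phi_B(x_p)\big).$$
For $k_1<\dots<k_n$, Laplace expansion along the blocks gives
$$\frac{\det(v_{k_1},\dots,v_{k_n})}{\prod_p\rho_p^{k_p}}=\sum_\tau\operatorname{sgn}(\tau)\,w_\tau\,M(\xi k_{\tau(1)},\dots,\xi k_{\tau(n)}),\tag{5}$$
where $\tau$ ranges over permutations increasing on each block. By (4), the terms with $\tau\ne\mathrm{id}$ total $O(\gamma^g)$. Here $\gamma<1$ is fixed and $g$ is the smallest gap at a cut.

Let $F$ be the alternating function on tuples with distinct times that equals $\operatorname{sgn}M$ when the times increase. Write $F_x=F(x,\cdot)$.

From now on $N\to\infty$ along a sequence, indices may depend on $N$, and $k\to x$ means $\xi(k)\to x$. A *far pair* is a sequence $(k,l)\in[N]^2$ such that:

- $|l-k|\to\infty$ and $(k,l)\to(x,x')$;
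- the signs of $l-k$ and of every $\sin((l-k)\theta_B)$ are constant.

Its *type* $s$ consists of $x,x'$ and these signs. Define $F_s=F(x,x',\cdot)$, where the prescribed signs decide the order of $x,x'$ and the sign of any sine factor involving both.

**Lemma 2.** *Let $H$ be a uniformly random tuple in $[N]$ of the appropriate length. If $k\to x\in X$, then $\chi(k,H)=F_x(\xi H)$ with probability tending to one. For a far pair of type $s$, the same holds for $\chi(k,l,H)=F_s(\xi H)$.*

*Proof.* Outside an event of arbitrarily small probability, the entries of $H$ are separated from each other and from the given indices by a fixed amount, both in time and in every phase modulo $\pi$. All gaps then diverge. The identity term of (5) is bounded away from zero unless $k,l$ fill a complex block. In that case its modulus is at least $e^{-o(N)}$ by (N2), while every gap at a cut is of order $N$. So the identity term dominates in both cases. ∎

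Fix a complex block $B=\{r+1,r+2\}$, and abbreviate $\theta=\theta_B$ and $\phi=\phi_B$.

**Lemma 3.** *Suppose $F_x=\pm F_y$ almost everywhere, with a constant sign. Then $t(x)=t(y)$. If this time lies in $(0,1)$, then also $\phi(x)\equiv\phi(y)\pmod\pi$.*

*Proof.* If $t(x)<t(y)$, take arguments $h_1,\dots,h_{n-1}$ with increasing times between them. Adding $\pi$ to $\phi(h_i)$ flips $F_x$ exactly when $i\in\{r,r+1\}$, and flips $F_y$ exactly when $i\in\{r+1,r+2\}$. Since $n\ge3$, these sets have different intersections with $\{1,\dots,n-1\}$, a contradiction.

For the second claim, place exactly $r$ arguments before the common time. As functions of the phase $\phi$ of the next argument, $F_x$ and $F_y$ jump exactly at $\phi(x)$ and $\phi(y)$ modulo $\pi$, respectively. ∎

### B. Near Symmetries

A *near symmetry* is an injection $\sigma:D\to[N]$, where $D\subset[N]$ and $|D|\ge N-2$, such that for some signs
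$$\chi(\sigma K)=\varepsilon_*\,\varepsilon(K)\,\chi(K)\qquad(K\in D^n).\tag{6}$$
Its inverse is also a near symmetry. The key step is that near symmetries cannot separate neighboring times. A far pair is imitated by many other pairs, whereas neighbors produce a phase offset that no far pair can imitate.

**Lemma 4.** *For each $\eta$ there is $C$, independent of $N$, such that every near symmetry is $C$-Lipschitz on $D\cap I_\eta$.*

*Proof.* Consecutive elements of $D$ differ by at most three. If the claim fails, there is thus a sequence of near symmetries and indices $k,k+d\in D\cap I_\eta$, with $d\in\{1,2,3\}$ fixed, such that $(\sigma k,\sigma(k+d))$ is a far pair. We may assume $(k,k+d)\to(x,x')$.

*Step 1: an imitating pair.* Every neighborhood of the limit of $(\sigma k,\sigma(k+d))$ contains a nonempty open subset of $X^2$ on which the signs in its type hold strictly. A positive proportion of pairs in $[N]^2$ falls in that subset. Only $o(N^2)$ pairs have an entry outside the range of $\sigma$, lie within distance $\sqrt N$, or have preimages within distance $\sqrt N$.

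Shrink the neighborhood slowly and pass to a subsequence. We obtain a far pair $(l,l')\to(y,y')$, of some type $s$, whose image is a far pair of the same type as $(\sigma k,\sigma(k+d))$.

Apply Lemma 2 to the images and pull back by (6). The factors $\varepsilon(H)$ cancel, and $\sigma$ preserves the uniform distribution up to $O(1/N)$. Hence, with probability tending to one,
$$\chi(l,H)=\pm\chi(k,H),\quad\chi(l',H)=\pm\chi(k+d,H),\quad\chi(l,l',H)=\pm\chi(k,k+d,H).\tag{7}$$
The signs do not depend on $H$, and we may take them constant in $N$. Lemmas 2 and 3 give
$$\phi(y)\equiv\phi(x),\qquad\phi(y')\equiv\phi(x')\pmod\pi.\tag{8}$$

*Step 2: the offset.* Since $n\ge3$, the block $B$ borders a cut $m$. Consider the open region of $X^{n-2}$ in which the times are distinct and exactly $m-1$ of them precede $t(x)$, with the others following it. There $k$ and $k+d$ occupy positions $m$ and $m+1$, and all other gaps diverge. By (4), only the identity and the transposition $(m\ m{+}1)$ survive in (5). The limit is
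$$G=M(\dots,x,x',\dots)-w\,M(\dots,x',x,\dots),\qquad w=(\rho_m/\rho_{m+1})^d>0.$$
One position of $B$ is occupied by a free argument. Let $\psi$ be its phase $\phi$. Then
$$G=\alpha\sin(\psi-\phi(x))+\alpha'\sin(\psi-\phi(x')),$$
where $\alpha,\alpha'$ are nonzero almost everywhere and do not depend on the phase $\phi$ of any free argument.

Since $\phi(x')-\phi(x)=d\theta\notin\pi\mathbb Z$, this is a nonzero sinusoid in $\psi$. Its zeros differ modulo $\pi$ from $\phi(x)$ and $\phi(x')$. For almost all values of the other variables, they also differ from the phases $\phi$ of the other free arguments.

By (7), $\operatorname{sgn}G=\pm F_s$ almost everywhere on the region. But as a function of $\psi$, $F_s$ can jump only at $\phi(y)$, at $\phi(y')$, or at the phase $\phi$ of another free argument, modulo $\pi$. By (8) and Fubini's theorem, this is a contradiction. ∎

**Lemma 5.** *Let $\tau$ be a Lipschitz bijection between cofinite subsets of $\mathbb Z$ that satisfies (6), with $\tau(k)\to\pm\infty$ as $k\to\pm\infty$. Then $\tau$ is a translation.*

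*Proof.* Let $E_<$ and $E_>$ be the invariant subspaces of the blocks below and above $B$. Their dimensions are $r$ and $q=n-r-2$. By (N3), any $r$ distinct generators project to a basis of $E_<$. Their span therefore tends to $E_<$ when their indices are translated to $-\infty$. The analogous statement holds for $E_>$ and $+\infty$.

Let $J_a$ consist of $r$ consecutive integers ending at $-a$ and $q$ consecutive integers starting at $a$. The two parts of $\tau J_a$ are translates of sets from a finite list. So as $a\to\infty$, the generators indexed by either $J_a$ or $\tau J_a$ span a subspace tending to $E_<\oplus E_>$. Applying (6) to $(k,l,J_a)$ and passing to a subsequence gives
$$\operatorname{sgn}\sin((\tau l-\tau k)\theta)=\pm\,\varepsilon(k)\varepsilon(l)\operatorname{sgn}\sin((l-k)\theta),$$
with one sign for all $k,l$.

The cyclic order of $\alpha_1,\alpha_2,\alpha_3\in\mathbb R/\pi\mathbb Z$ is determined by the sign of $\sin(\alpha_2-\alpha_1)\sin(\alpha_3-\alpha_2)\sin(\alpha_1-\alpha_3)$. In this product the factors $\varepsilon$ cancel. Thus $k\theta\mapsto\tau(k)\theta$ is a bijection between dense subsets of the circle that preserves or reverses cyclic order. It extends to a homeomorphism $h$.

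By the Lipschitz property, the continuous function $h(\alpha+\theta)-h(\alpha)$ takes finitely many values on a dense set, all of them integer multiples of $\theta$. It is therefore a constant $j\theta$. Irrationality gives $\tau l-\tau k=j(l-k)$ for all $k,l$. The range is cofinite and the ends are preserved, so $j=1$. ∎

**Lemma 6.** *Every sequence of near symmetries with $N\to\infty$ has a subsequence on which the maps $k/N\mapsto\sigma(k)/N$ converge, locally uniformly on $(0,1)$, to $t$ or to $1-t$. In the first case there are integers $d=o(N)$ such that*

1. *for each $\eta$ and all large $N$, $\sigma k=k+d$ on $D\cap I_\eta$;*
2. $\max_{k\in D}|\sigma k-k|=o(N)$.

*Proof.* By Lemma 4 and Arzelà–Ascoli, we may assume that the rescalings of $\sigma$ and $\sigma^{-1}$ converge to continuous maps $\Phi,\Psi:(0,1)\to[0,1]$. The map $\Phi$ preserves Lebesgue measure, and $\Psi(\Phi(t))=t$ whenever $0<\Phi(t)<1$.

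Suppose $\Phi(t_0)\in\{0,1\}$. Since $\Phi$ is constant on neither side of $t_0$, it takes some interior value on both sides, which is impossible. So $\Phi$ is injective, hence monotone, and hence equals $t$ or $1-t$. Assume $\Phi(t)=t$.

For claim 1, fix $\eta$ and any sequence $k\in D\cap I_\eta$. Let $C$ be the constant of Lemma 4 for $\eta/4$. For large $N$, the maps $j\mapsto\sigma(k+j)-\sigma k$ are $C$-bi-Lipschitz where defined on $|j|\le\eta N/2$. A subsequence converges pointwise, together with its domains and signs, to a Lipschitz injection $\tau$. By (2), $\tau$ satisfies (6). Its domain omits at most two integers, and so does its range, by Lemma 4 applied to $\sigma^{-1}$.

For $3C^2<j\le\eta N/2$, the difference $\sigma(k+j)-\sigma k$ has modulus greater than $3C$ and changes in steps of at most $3C$. Its sign is therefore constant, and is positive because $\Phi(t)=t$. Negative $j$ are treated in the same way. Thus $\tau$ preserves the ends, and it is the identity by Lemma 5.

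As the sequence $k$ was arbitrary, $\sigma$ eventually preserves the differences of all consecutive elements of $D\cap I_\eta$. This proves claim 1, and $d=o(N)$ because $\Phi(t)=t$.

For claim 2, comparing (2) with (6) shows that $\varepsilon(K)$ is the same for all $n$-subsets $K$ of $D\cap I_\eta$. So $\varepsilon$ is constant there. For any $k\in D$ and all tuples $H$ in $D\cap I_\eta$, it follows that
$$\chi(\sigma k-d,H)=\pm\chi(k,H),$$
with a sign independent of $H$. Take a subsequence on which this sign is constant, $k\to x$ and $\sigma k-d\to y$. Since $\eta$ is arbitrary, Lemma 2 gives $F_x=\pm F_y$ almost everywhere. Lemma 3 gives $t(x)=t(y)$, as required. ∎

**Theorem 4.** *Suppose $\Gamma_N(A'_N,b'_N)\cong\Gamma_N(A,b)$ along a sequence $N\to\infty$. After passing to a subsequence and replacing $A'_N$ by one of $\pm(A'_N)^{\pm1}$, we have $\chi'=\pm\chi$ on all indices of modulus at most $N/11$.*

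*Proof.* Take $\kappa$ from (3), and set $\sigma k=\kappa^{-1}(\kappa(k)+1)$. By (2) for $A'_N$, both $\sigma$ and $\sigma^2$ are near symmetries. The iterates of $\kappa^{-1}(0)$ form a single path through $[N]$.

Suppose the limit in Lemma 6 is $1-t$. Then $\sigma^2$ has limit $t$, so along a subsequence it is a translation by some $d=o(N)$ where defined on $I_{1/8}$. It has no fixed point, so $d\ne0$. Since $\sigma$ commutes with $\sigma^2$, we get $\sigma(k+d)=\sigma k+d$ for all but three $k\in I_{1/4}$. Iterating over an interval of length $N/10$ that avoids these points contradicts the limit $1-t$.

Hence $\sigma k=k+d$ on an interval $W\subset D\cap I_{1/4}$ of length at least $N/5$, with $0\ne d=o(N)$. All steps of the path have length $o(N)$. Choose a half-integer at the middle of $W$. The path crosses it exactly $|d|$ times, always in the same direction. This forces $|d|=1$, so $\kappa$ is a translation or a reflection on $W$.

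Invert $A'_N$ in the second case, and use (2) to center the interval at zero. Then $\chi'(K)=\pm\varepsilon(K)\chi(K)$ on this interval. Comparing $K$ with $K+1$ shows that $\varepsilon(k)\varepsilon(k+1)$ is constant. Thus $\varepsilon$ is constant or alternating, and replacing $A'_N$ by $-A'_N$ removes the alternation. ∎

## V. Solving for the System Dynamics

We now consider controllable pairs $(A'_L,b'_L)$ with $A'_L$ invertible and
$$\chi'=\pm\chi\ \text{ on }\{-L,\dots,L\}^n,\qquad L\to\infty.\tag{9}$$
Their eigenvalues may be repeated, and may tend to zero or infinity.

Let $\mathcal S$ be the space of solutions of $p_A$ on $\mathbb Z$. These are exactly the sequences $j\mapsto\ell^Tv_j$. The *top block* of a nonzero $f\in\mathcal S$ is the highest block in which it has a nonzero component. If that block has modulus $\rho$, then
$$\rho^{-j}f(j)=Q(j)+o(1)\qquad(j\to+\infty),$$
where $Q$ is a nonzero multiple of $1$, of $(-1)^j$, or of some $\sin(j\theta_B+\beta)$. The bottom block plays the same role at $-\infty$.

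**Lemma 7.** *Assume (9), and let monic real factors $P_L$ of $p_{A'_L}$, of fixed degree, converge to $P$. Let $f'\ne0$ be a solution of $P$ on $\mathbb Z_{\geq0}$, or on $\mathbb Z$ if $P(0)\ne0$.*

1. *There is a nonzero $f\in\mathcal S$ with $ff'\ge0$ that vanishes at every $j\in[\deg P]$ where $f'$ vanishes.*
2. *Suppose $f'(j)$, divided by a positive number depending on $j$, equals $\operatorname{Im}(\zeta e^{ij\alpha})+o(1)$ as $j\to+\infty$, where $\zeta\ne0$ and $0<\alpha<\pi$. Then the top block of $f$ has argument $\alpha$, and $Q$ is a positive multiple of $\operatorname{Im}(\zeta e^{ij\alpha})$. The analogous statement holds at $-\infty$.*

*Proof.* The solutions of $P_L$ with the same initial values as $f'$ converge pointwise to $f'$. By (9), each has the same signs on $[-L,L]$ as some element of $\mathcal S$ of norm one. Any limit point of these elements proves claim 1.

For claim 2, the trigonometric polynomial $Q(j)\operatorname{Im}(\zeta e^{ij\alpha})$ has nonnegative lower limit. By almost periodicity it is nonnegative everywhere. It is not identically zero, since $Q$ has at most one zero. So its mean is positive, which forces the two frequencies to agree. In particular $\alpha/\pi$ is irrational, and two sinusoids whose product is nonnegative on a dense set are positive multiples of each other. ∎

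**Theorem 5.** *Under (9), there are a subsequence and numbers $c_L>0$ such that $p_{c_LA'_L}\to p_A$.*

*Proof. Step 1: a common oscillatory mode.* Suppose the arguments of all eigenvalues of $(A'_L)^2$ tend to zero. For fixed $0\le k_1<\dots<k_n$, the ratio
$$\det(v'_{2k_1},\dots,v'_{2k_n})\big/\det(v'_0,v'_2,\dots,v'_{2n-2})$$
is a Schur polynomial in these eigenvalues. This is the bialternant formula, extended by continuity to repeated eigenvalues. Schur polynomials are nonzero and have nonnegative coefficients [11, Chapter I]. For large $L$ every monomial has positive real part, so the ratio is positive.

By (9), $\chi$ is then constant on increasing tuples of nonnegative even indices. By Cramer's rule, the dependence among any $n+1$ such generators has alternating coefficients. So no element of $\mathcal S$ alternates in sign on $n+1$ such indices. This is false, since $\sin(2j\theta_B)$ changes sign infinitely often.

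After positive rescaling and passing to a subsequence, $A'_L$ therefore has an eigenvalue $z_L\to z=e^{i\theta}$ with $0<\theta<\pi$. Lemma 7, applied to $\sin j\theta$, shows that $\theta$ is the argument of a block of $A$. From now on $B=\{r+1,r+2\}$ denotes this block, and we rescale $A$ so that its modulus is one.

*Step 2: no further eigenvalue approaches the unit circle.* Suppose one does, counted with multiplicity. We may assume that it tends to $e^{i\omega}$ with $0\le\omega\le\pi$. We apply Lemma 7 to the resulting real factor of degree three or four.

If $\omega=\theta$, take $f'(j)=j\sin j\theta$. Then $B$ is both the top and the bottom block of $f$. Its component would be a positive multiple of both $\sin j\theta$ and $-\sin j\theta$, which is impossible.

If $\omega\ne\theta$, Lemma 7 shows that $\omega$ is $0$, $\pi$, or the argument of another block. Take $f'(j)=\sin j\theta+\frac12\cos j\omega$, so that $\liminf Q(j)f'(j)\ge0$. By (N2), along even $j\to\infty$ we can prescribe the limits of all phases independently.

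If the top block of $f$ is not $B$, we can let $Q$ tend to a fixed nonzero value while $j\theta$ tends to either of $\pm\pi/2$. One choice gives a negative product. If the top block is $B$, letting $j\omega\to0$ gives
$$\pm\sin(\psi+\beta)\,\big(\sin\psi+\tfrac12\big)\ge0\quad\text{for all }\psi,$$
with a fixed sign. This fails because the second factor is positive on an arc longer than $\pi$.

*Step 3: the remaining eigenvalues.* Write
$$p_A=p_<\,(x-z)(x-\bar z)\,p_>,$$
separating the roots inside and outside the unit circle, and factor $p_{A'_L}$ likewise. Along a subsequence, the inner and outer factors of $p_{A'_L}$ have constant degrees $r'$ and $q'$. We may assume that the inner factor converges to a monic polynomial $\tilde p=\sum a'_ix^i$. By Step 2, its roots lie in the open unit disk.

For $0\le m\le r'+1$, let $f'_m$ be the solution of $\tilde p\,(x-z)(x-\bar z)$ with $f'_m(j)=\delta_{jm}$ for $0\le j\le r'+1$. It is the sum of $\operatorname{Im}(\zeta'_mz^j)$ and a decaying solution of $\tilde p$. Hence
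$$\sum_ia'_if'_m(j+i)=\operatorname{Im}\big(\zeta'_m\,\tilde p(z)z^j\big).$$
Taking $j=0,1$, with $a'_{-1}=a'_{r'+1}=0$, we obtain
$$\zeta'_m=\frac{a'_{m-1}-a'_m\bar z}{\tilde p(z)\sin\theta}.\tag{10}$$
Define $f_m$ and $\zeta_m$ in the same way from $p_<=\sum a_ix^i$.

Since $\zeta'_{r'+1}\ne0$, Lemma 7 gives a nonzero $f\in\mathcal S$ with top block $B$ that vanishes at $0,\dots,r'$. It satisfies a recurrence of order $r+2$, so $r'\le r$. Condition (9) also holds for the inverse matrices, which gives $q'\le n-r-2$. As $r'+q'=n-2$, we conclude that $r'=r$.

Whenever $\zeta'_m\ne0$, the element that Lemma 7 associates with $f'_m$ has top block $B$ and vanishes on $[r+2]\setminus\{m\}$. It is thus a nonzero real multiple of $f_m$, and $\zeta'_m/\zeta_m$ is real. Dividing by the same relation for $m=r+1$ and using (10), we find that
$$(a'_{m-1},a'_m)\ \text{ is a real multiple of }\ (a_{m-1},a_m)\quad\text{whenever }a'_m\ne0.$$
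The coefficients $a_0,\dots,a_r$ are nonzero, since up to sign they are ratios of determinants in (N3). Downward induction from $a'_r=a_r=1$ gives $\tilde p=p_<$.

The same argument for the inverse matrices shows that the reciprocals of the outer roots converge to the reciprocals of the roots of $p_>$. So the outer factors converge to $p_>$. ∎

*Proof of Theorem 2.* If claim 1 failed for some $\delta$, there would be counterexamples with $N\to\infty$. Theorems 4 and 5 contradict this.

For claim 2, claim 1 gives $p_{c_NA'^{\pm1}}\to p_A$ along a sequence with a fixed exponent. Comparing determinants shows that $|c_N|$ has a finite nonzero limit. Hence $p_{cA'^{\pm1}}=p_A$ for some $c\ne0$. Controllable single-input pairs with the same characteristic polynomial are similar, so the two pairs are equivalent. The converse was shown in Section II. ∎

## VI. A Third-Order Example

Let $A$ be nonresonant with eigenvalues $e^{\pm i\theta}$ and $\lambda\in(-1,1)$. We show explicitly how the time-ordered signs reveal both parameters. By Cramer's rule,
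$$\operatorname{sgn}f_1(j)=\frac{\chi(0,j,2)}{\chi(0,1,2)},\qquad\operatorname{sgn}f_2(j)=\frac{\chi(0,1,j)}{\chi(0,1,2)}.$$
Each sequence changes sign with asymptotic frequency $\theta/\pi$, which gives $\theta$. Equidistribution then gives the phases:
$$\lim_{J\to\infty}\frac1J\sum_{j=0}^{J-1}e^{-ij\theta}\operatorname{sgn}f_m(j)=\frac{2}{\pi i}\,\frac{\zeta_m}{|\zeta_m|}.$$
Here $p_<=x-\lambda$, so (10) yields $\zeta_1/\zeta_2=-(\lambda+e^{-i\theta})$. With $\Delta=\arg\zeta_1-\arg\zeta_2$, we obtain
$$\lambda=-\cos\theta-\sin\theta\,\cot\Delta.$$
The real mode decays, but it leaves a permanent phase difference between two sign sequences. For a nonresonant real spectrum there is no oscillation to record such a difference, which explains Theorem 3.

## VII. Conclusion

For controllable nonresonant single-input systems of dimension at least three, the graphs of the reachable sets determine the dynamics up to similarity, scaling and time reversal exactly when some eigenvalue is nonreal. In that case one sufficiently late graph gives any prescribed accuracy, against all competing models of the same dimension.

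The proof uses compactness and gives no explicit bound on the required time $N_0$. Finding such a bound, classifying the resonant systems, and treating several inputs remain open.
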